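\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Alg}{\mathbb{A}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\sw}{\mathfrak{s}}
\newcommand{\ctr}{\mathbin{\lrcorner}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The time cost of an iterated Lie bracket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lie-bracket-based feedbacks are built from oriented controls. In a time $t$, such a control displaces the state by about $(t/\sw)^\ell$ times a prescribed bracket of degree $\ell$, where $\sw$ is the switch-number of the bracket. We ask for the least constant $\tau$ that can replace $\sw$, for all smooth driftless systems of all dimensions, when arbitrary measurable controls are allowed. For a bracket of $\ell\ge2$ distinct letters with mean depth $d$, we prove that $2^{d}/(3\ell^4)\le\tau\le\ell\,2^{d}$. Thus a fully nested bracket, for which $\sw$ is of order $2^\ell$, needs a time $2^{\ell/2}$ up to a polynomial factor, however often one switches. For $m\ge2$ inputs, we prove that the largest value of $\tau$ on homogeneous Lie polynomials of degree $\ell$ and unit Euclidean norm is $m^{\ell/2+O(\sqrt\ell)}$. This determines the exponential growth rate of the ball-box constant on the top layer of the free Carnot groups. We also exhibit single brackets of two vector fields that need exponential time.
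\end{abstract}

\maketitle

\subsection*{Keywords} Lie brackets, oriented controls, minimum time, iterated integrals, ball-box theorem.

\subsection*{AMS Subject classification codes} 93B27, 93B05, 53C17, 17B01.

\section{Introduction}

Let us first recall how a driftless control system
\begin{equation}\label{sys}
\dot y=\sum_{i=1}^m f_i(y)\,\alpha^i,\qquad y\in\R^n,\quad \alpha\in A:=\{\pm e_1,\dots,\pm e_m\},
\end{equation}
is made to move in a direction which is not one of its velocities. If one follows $f_1,f_2,-f_1,-f_2$, each for a time $t/4$, the state is displaced by $(t/4)^2[f_1,f_2]+O(t^3)$. By iterating this construction one associates an {\it oriented control} with every formal bracket $B$ of degree $\ell$. It consists of $\sw_B$ arcs of equal duration, where $\sw_B$ is the {\it switch-number} of $B$. For smooth ${\bf f}=(f_1,\dots,f_m)$, its trajectory from $x$ satisfies
\begin{equation}\label{asym}
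y(t)=x+\Big(\frac{t}{\sw_B}\Big)^{\ell}B({\bf f})(x)+O(t^{\ell+1})
\end{equation}
(see \cite{MM,FR} and \cite[Lemma 2.6]{FMR2}).

Fusco, Motta and Rampazzo \cite{FMR1,FMR2} take these controls as the elementary moves of their {\it degree-$k$ feedback generators}, which must stabilize the system while keeping a cost $\int l(y,\alpha)\,ds$ bounded. For $l\equiv1$, formula \eqref{asym} says how much displacement a cost $t$ buys. The number $\sw_B$ therefore has two roles: it counts the arcs, and it fixes the time scale. Since the cost does not charge for switches, it is natural to ask:
\begin{quote}
\it What is the least constant that can replace $\sw_B$ in \eqref{asym}, for all smooth systems, if every measurable control is allowed?
\end{quote}
We call it the {\it time constant} $\tau(B)$. The dimension $n$ is unrestricted here, and a particular system may be much faster than the worst one. The definition makes sense for every homogeneous Lie polynomial $P$, and $\tau(P)$ is the Carnot--Carath\'eodory distance from the identity to $\exp P$ in a free nilpotent group (Prop.~\ref{meaning}).

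The classical estimates leave an exponential gap. The factorial decay of iterated integrals gives a lower bound of order $\ell$, while $\sw_B$ can be as large as $3\cdot2^{\ell-1}-2$. We determine the exponential rate in two situations.

\begin{enumerate}
\item {\it Brackets of distinct letters.} Let $d_i$ be the number of pairs of square parentheses that enclose the $i$-th letter of $B$, so that $\sw_B=\sum_i2^{d_i}$. Let $d_B$ be the mean of $d_1,\dots,d_\ell$. Our main result (Theorem~\ref{main}) is
\[
\boxed{\ \frac{2^{d_B}}{3\ell^4}\ \le\ \tau(B)\ \le\ \ell\,2^{d_B}.\ }
\]
So the time is governed by the geometric mean of the numbers $2^{d_i}$, and the switch-number by their arithmetic mean. The upper bound comes from a change in the durations of the arcs of the oriented control. The substance of the theorem is that no other control gains more than a polynomial factor.

\item {\it A fixed number $m\ge2$ of inputs.} The largest time constant of a homogeneous Lie polynomial of degree $\ell$ and unit norm is $m^{\ell/2+O(\sqrt\ell)}$ (Theorem~\ref{worst}). Single brackets with repeated letters behave in different ways (Theorem~\ref{repeated}). The bracket $\ad_{X_1}^{\ell-1}X_2$ needs at most a time $\ell^{O(\log\ell)}$, whereas some explicit brackets of $X_1,X_2$ need exponential time.
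\end{enumerate}

The ball-box theorem \cite{NSW,Bel} compares $\tau(P)$ with $\|P\|^{1/\ell}$ for fixed $m$ and $\ell$, but does not identify the growth of the constants. Optimal motions along brackets of low degree are studied in \cite{Bro,GZ}. In high degree, attention has mostly gone to the number of factors in a product of flows \cite{JK,CW,CEM}. The closest work we know is that of Falbel and Koseleff \cite{FK}, who relate the number of sides of closed polygons in free nilpotent groups to the rank of rational series. Ranks of the matrices obtained by cutting words into a prefix and a suffix also underlie Nisan's lower bounds \cite{Nis}, and ranks of iterated integrals of polygonal paths are studied in \cite{GS}. A bound on the number of arcs does not bound the time, because arcs can be arbitrarily short. We know of no earlier superpolynomial lower bound for the time constants above.

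Our tool for Theorem~\ref{main} is an inequality between the duration of a control and the singular values of these matrices, taken at all the cuts at once (Prop.~\ref{key}). The lower bound in Theorem~\ref{worst} uses a different argument, which combines a dyadic decomposition with Warren's method of counting signs \cite{War}.

The rest of this section fixes the notation. Section~\ref{secdef} introduces the time constant and the retimed oriented controls. Section~\ref{secmain} contains the main result, and Section~\ref{seccomp} compares different directions for a fixed number of inputs.

\subsection{Notation and preliminaries}
Throughout, $m,\ell\ge2$ are integers. We write $E_p$ for the Euclidean space having as orthonormal basis the words of length $p$ in the letters $X_1,\dots,X_m$, and we identify $E_1$ with $\R^m$. The {\it words of} $\xi\in E_p$ are those whose coefficient $\xi_w$ is nonzero. Products are concatenations, so that $\|\xi\eta\|=\|\xi\|\,\|\eta\|$. For $\xi\in E_p$ and $P\in E_\ell$ with $p<\ell$, we set
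\[
\xi\ctr P:=\sum_{v}\Big(\sum_u\xi_uP_{uv}\Big)v\ \in E_{\ell-p}.
\]
Let $\Alg:=E_0\oplus\dots\oplus E_\ell$ be the algebra in which words of length greater than $\ell$ are set equal to zero. We write $\ad_PQ=[P,Q]=PQ-QP$ and $\Ad_gQ=gQg^{-1}$. The elements $\exp(sX_i)$, $s\in\R$, generate the free nilpotent Lie group $\G\subset\Alg$ of rank $m$ and step $\ell$.

The iterated brackets of degree $\ell$ span the space $\Lie_\ell\subset E_\ell$ of homogeneous Lie polynomials. For $P\in\Lie_\ell$ we have $\exp P=1+P\in\G$. We denote by $P({\bf f})$ the vector field obtained by substituting $f_i$ for $X_i$, with $[f,g]=Dg\cdot f-Df\cdot g$. We will use two standard facts \cite{Reu}. The first is the Dynkin--Specht--Wever identity
\begin{equation}\label{dsw}
P=\frac1\ell\sum_{w=X_{i_1}\cdots X_{i_\ell}}P_w\,\ad_{X_{i_1}}\cdots\ad_{X_{i_{\ell-1}}}X_{i_\ell}\qquad\forall P\in\Lie_\ell.
\end{equation}
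The second is Witt's formula: $\ell\dim\Lie_\ell$ is the number of words of length $\ell$ that are not proper powers. There are at most $\sum_{1\le j\le\ell/2}m^j\le m^\ell/2$ proper powers, so
\begin{equation}\label{witt}
m^\ell/(2\ell)\le\dim\Lie_\ell\le m^\ell.
\end{equation}

As in \cite{FMR1}, a {\it formal bracket} $B$ of degree $\ell$ is an iterated bracket of $\ell$ {\it distinct} letters, which we take to be $X_1,\dots,X_\ell$. Its switch-number is defined by $\sw_{X_i}=1$ and $\sw_{[B_1,B_2]}=2(\sw_{B_1}+\sw_{B_2})$. The {\it depth} $d_i$ of $X_i$ is the number of pairs of square parentheses enclosing it, and the {\it mean depth} is $d_B:=\frac1\ell\sum_id_i$. By induction, $\sw_B=\sum_i2^{d_i}$, and the expansion of $B$ in $E_\ell$ has $2^{\ell-1}$ words, all with coefficient $\pm1$.

\section{The time constant of a Lie polynomial}\label{secdef}

\subsection{Controls and signatures}
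A {\it control} of duration $T\ge0$ is a measurable map $\alpha:[0,T]\to A$. Its (truncated) {\it signature} is $S(\alpha):=1+S^1(\alpha)+\dots+S^\ell(\alpha)$, where
\[
S^p(\alpha):=\int_{0<t_1<\dots<t_p<T}\alpha(t_1)\cdots\alpha(t_p)\,dt_1\cdots dt_p\ \in E_p
\]
(see \cite{Chen}). It is the value at time $T$ of the solution of $\dot g=g\alpha$, $g(0)=1$, in $\Alg$, and so it belongs to $\G$. Concatenating controls multiplies their signatures. The {\it reversed control} $-\alpha(T-\cdot)$ has signature $S(\alpha)^{-1}$. The {\it dilated control} $\alpha(\cdot/\lambda)$ has duration $\lambda T$, and its $p$-th level is $\lambda^pS^p(\alpha)$.

\begin{definition}[Time constant]
The {\em time constant} $\tau(P)$ of $P\in\Lie_\ell$ is the infimum of the durations of the controls $\alpha$ such that $S(\alpha)=1+P$.
\end{definition}

By dilation and reversal, $\tau(cP)=|c|^{1/\ell}\tau(P)$ for $c\in\R$. Let us check that $\tau$ is the constant asked for in the Introduction.

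\begin{proposition}\label{meaning}
For $P\in\Lie_\ell$, the number $\tau(P)$ is the infimum of the $\sigma>0$ with the following property. For every $n$, all smooth vector fields $f_1,\dots,f_m$ on $\R^n$ and every $x\in\R^n$, there are controls $\alpha_t$ of duration $t$ whose trajectories $y_t$ from $x$ satisfy
\begin{equation}\label{asym2}
y_t(t)=x+(t/\sigma)^\ell P({\bf f})(x)+o(t^\ell)\qquad\text{as }t\to0^+.
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $\alpha$ has duration $\sigma>0$ and signature $1+P$, and let $\alpha_t$ be its dilation of duration $t$. Regard the $f_i$ as derivations. For a smooth function $\phi$, repeated use of the fundamental theorem of calculus gives
\[
\phi(y_t(t))=\phi(x)+\sum_{p=1}^\ell\ \sum_{w=X_{i_1}\cdots X_{i_p}}S^p(\alpha_t)_w\,(f_{i_1}\cdots f_{i_p}\phi)(x)+O(t^{\ell+1}).
\]
Applied to the coordinate functions, this is \eqref{asym2} with remainder $O(t^{\ell+1})$.

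Conversely, apply the property to $\R^n=\Alg$, $f_i(y)=yX_i$ and $x=1$. Then $S(\alpha_t)=1+(t/\sigma)^\ell P+o(t^\ell)$. Dilating, we obtain controls of duration $\sigma$ whose signatures tend to $1+P$. By the Chow--Rashevskii theorem, the points of $\G$ reachable from $1$ within any given positive time form a neighbourhood of $1$. Hence an arbitrarily short additional control reaches $1+P$ exactly, and $\tau(P)\le\sigma$.
\end{proof}

\subsection{Retimed oriented controls}

\begin{definition}[Retimed oriented control]
Let $B$ be a formal bracket of degree $\ell$, and set $\lambda_i:=2^{d_B-d_i}$. To the letter $X_i$ assign the constant control $e_i$ of duration $\lambda_i$. To a sub-bracket $[B_1,B_2]$ of $B$ assign, recursively, the concatenation of the control of $B_1$, the control of $B_2$, the reversed control of $B_1$ and the reversed control of $B_2$. The control assigned to $B$ is its {\em retimed oriented control}.
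\end{definition}

With equal durations $\lambda_i$, this would be the oriented control of \cite[Def.~2.3]{FMR1}. Multiflows with one time parameter for each letter are considered in \cite{FR}; here we only optimize these parameters.

\begin{lemma}\label{retime}
The retimed oriented control of $B$ has duration $\ell\,2^{d_B}\le\sw_B$ and signature $1+B$.
\end{lemma}

\begin{proof}
The letter $X_i$ contributes $2^{d_i}$ arcs of duration $\lambda_i$, hence a time $2^{d_B}$. The comparison with $\sw_B$ is the inequality between geometric and arithmetic means. Suppose that $g_j=1+P_j+(\text{terms of higher degree})$, with $P_j$ homogeneous of positive degree, $j=1,2$. Then
\[
g_1g_2g_1^{-1}g_2^{-1}=1+(g_1g_2-g_2g_1)g_1^{-1}g_2^{-1}=1+[P_1,P_2]+(\text{terms of higher degree}).
\]
By induction the signature is $1+\lambda_1\cdots\lambda_\ell B$, and $\lambda_1\cdots\lambda_\ell=1$.
\end{proof}

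\begin{example}\label{comb}
For the fully nested bracket $B=[\cdots[[X_1,X_2],X_3],\dots,X_\ell]$, the depths are $\ell-1,\ell-1,\ell-2,\dots,1$. Hence
\[
\sw_B=3\cdot2^{\ell-1}-2,\qquad d_B=\frac{\ell+1}{2}-\frac1\ell .
\]
For a given duration and the same sequence of control values, retiming multiplies the leading term of the displacement by $2^{\ell^2/2-O(\ell\log\ell)}$.
\end{example}

\section{Main result}\label{secmain}

We now show that the retimed oriented control is optimal up to a polynomial factor.

\begin{theorem}\label{main}
Let $B$ be a formal bracket of $\ell\ge2$ distinct letters, with mean depth $d_B$. Then
\[
\frac{2^{d_B}}{3\ell^4}\le\tau(B)\le\ell\,2^{d_B}.
\]
More precisely, $T\ge2^{d_B}/(3\ell^4)$ whenever a measurable map $\alpha:[0,T]\to\R^m$ satisfies $\|\alpha\|\le1$ and $S^\ell(\alpha)=B$, whatever the lower levels of its signature.
\end{theorem}

The idea is as follows. A curve issuing from the origin can be made $K$ times smaller than its length by projecting away $K$ suitably chosen points of it. We do this after each of the successive integrations that define $S^\ell(\alpha)$. If the tensor to be produced is spread over many directions at every cut, the projections hardly change it, while the gains multiply. For a general bracket the admissible $K$ depends on the prefix, and the function $\delta$ below keeps track of this.

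\begin{proposition}\label{key}
Let $P\in E_\ell$. Let $\delta$ assign an integer in $\{0,\dots,\ell-1\}$ to every nonempty word of length less than $\ell$. Let $\omega(u)$ be the sum of $\delta$ over the nonempty proper prefixes of the word $u$. Assume that, for some $\Omega\ge0$:
\begin{itemize}
\item[(a)] $\omega(w)\ge\Omega$ for every word $w$ of $P$;
\item[(b)] if $1\le p<\ell$, $\xi\in E_p$ and $\delta=h$ on all the words of $\xi$, then
\[
\|\xi\ctr P\|^2\le2^{-h}\|\xi\|^2\|P\|^2.
\]
\end{itemize}
Suppose that
\begin{equation}\label{repr}
P=\int_{0<t_1<\dots<t_\ell<T}a_1(t_1)\cdots a_\ell(t_\ell)\,dt_1\cdots dt_\ell
\end{equation}
for some measurable maps $a_p:[0,T]\to E_1$ with $\|a_p\|\le1$. Then
\[
T\ge\frac{(2^{\Omega}\|P\|)^{1/\ell}}{2\ell^4}.
\]
\end{proposition}

\begin{proof}
Set $\varepsilon:=1/(2\ell^4)$. For $1\le p<\ell$, divide the words of length $p$ into {\it classes} $c$ according to the value $(\omega_c,\delta_c)$ of the pair $(\omega,\delta)$. The number of classes is at most $\ell\,((p-1)(\ell-1)+1)\le p\ell^2$. They give an orthogonal decomposition $E_p=\bigoplus_cE_{p,c}$. We write $2^\omega$ for the diagonal operator $u\mapsto2^{\omega(u)}u$, and similarly $2^{\omega+\delta}$.

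\medskip
\noindent{\it Step 1.} We construct absolutely continuous curves $F_p:[0,T]\to E_p$ with $F_p(0)=0$, starting from $F_1(t):=\int_0^ta_1$. Given $F_p$ with $p<\ell$, let $F_{p,c}$ be its component in $E_{p,c}$, and set
\[
V_c:=\int_0^T\|\dot F_{p,c}\|\,dt,\qquad K_c:=\lfloor\varepsilon2^{\delta_c}\rfloor.
\]
Choose $0=s_0\le s_1\le\dots\le s_{K_c+1}=T$, depending on $c$, so that $F_{p,c}$ has length $V_c/(K_c+1)$ on each interval $[s_j,s_{j+1}]$. Let
\[
U_{p,c}:={\rm span}\{F_{p,c}(s_j):1\le j\le K_c\}\subset E_{p,c}.
\]
Let $\Pi_p$ be the orthogonal projection of $E_p$ with kernel $\bigoplus_cU_{p,c}$. It preserves each $E_{p,c}$. Finally, define
\[
F_{p+1}(t):=\int_0^t\big(\Pi_pF_p(s)\big)\,a_{p+1}(s)\,ds.
\]
We let $\Pi_p$ act on longer words through their first $p$ letters; this is again an orthogonal projection. By linearity and \eqref{repr},
\begin{equation}\label{proj}
F_\ell(T)=\Pi_{\ell-1}\cdots\Pi_1P.
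\end{equation}

\medskip
\noindent{\it Step 2.} We bound $I_p:=\int_0^T\|2^\omega\dot F_p\|\,dt$ from above. Clearly $I_1\le T$. For $t\in[s_j,s_{j+1}]$, $0\le j\le K_c$, we have $\Pi_pF_{p,c}(s_j)=0$, and so
\[
\|\Pi_pF_{p,c}(t)\|\le\|F_{p,c}(t)-F_{p,c}(s_j)\|\le\frac{V_c}{K_c+1}\le\frac{V_c}{\varepsilon2^{\delta_c}}.
\]
Summing over the classes and using Minkowski's inequality, we get
\[
\|2^{\omega+\delta}\Pi_pF_p(t)\|\le\frac1\varepsilon\Big(\sum_c4^{\omega_c}V_c^2\Big)^{1/2}\le\frac{I_p}{\varepsilon}\qquad\forall t\in[0,T].
\]
Since $\omega(uX_i)=\omega(u)+\delta(u)$, we have $2^\omega\dot F_{p+1}=(2^{\omega+\delta}\Pi_pF_p)\,a_{p+1}$. Therefore $I_{p+1}\le TI_p/\varepsilon$, and
\begin{equation}\label{small}
\|2^\omega F_\ell(T)\|\le I_\ell\le T^\ell(2\ell^4)^{\ell-1}.
\end{equation}

\medskip
\noindent{\it Step 3.} We show that the projections hardly change $P$. Let $\xi$ run over orthonormal bases of the spaces $U_{p,c}$. By (b),
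\[
\|P-\Pi_pP\|^2=\sum_\xi\|\xi\ctr P\|^2\le\sum_cK_c2^{-\delta_c}\|P\|^2\le\varepsilon p\ell^2\|P\|^2.
\]
The $\Pi_p$ need not commute, so we argue as in Sen's noncommutative union bound \cite{Sen}. For any $Q\in E_\ell$, the decomposition
\[
P-\Pi_pQ=(P-\Pi_pP)+\Pi_p(P-Q)
\]
is orthogonal. Hence $\|P-\Pi_pQ\|^2\le\|P-\Pi_pP\|^2+\|P-Q\|^2$. By induction and \eqref{proj},
\[
\|P-F_\ell(T)\|^2\le\sum_{p=1}^{\ell-1}\varepsilon p\ell^2\|P\|^2\le\frac14\|P\|^2.
\]
Thus the component of $F_\ell(T)$ in the span of the words of $P$ has norm at least $\|P\|/2$. Now (a) and \eqref{small} give
\[
2^\Omega\|P\|\le2T^\ell(2\ell^4)^{\ell-1}\le(2\ell^4T)^\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound is Lemma~\ref{retime}. For the lower bound we verify the hypotheses of Prop.~\ref{key}.

Let $J$ be a nonempty proper subset of the letters of $B$. Let $B^J$ be the sum of the terms in the expansion of $B$ whose first $|J|$ letters form the set $J$. Call $J$ {\it initial} if $B^J\ne0$. We claim that there are integers $\delta_B(J)\in\{1,\dots,\ell-1\}$, defined for the initial sets, such that:
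\begin{itemize}
\item[(i)] $B^J=Q_JR_J$, where the words of $Q_J$ are orderings of $J$ and those of $R_J$ are orderings of its complement;
\item[(ii)] $\|B^J\|^2=2^{-\delta_B(J)}\|B\|^2$;
\item[(iii)] for every word of $B$, the sum of $\delta_B$ over the letter sets of its $\ell-1$ nonempty proper prefixes equals $\Omega_B:=\sum_id_i-(\ell-1)$.
\end{itemize}
We use induction, the case of a single letter being trivial. Let $B=B_1B_2-B_2B_1$, and let $J_1,J_2$ be the letter sets of $B_1,B_2$. If $J$ comes from a word of $B_1B_2$, then $J\subseteq J_1$ or $J\supseteq J_1$. Such a $J$ neither is contained in $J_2$ nor contains it, so no word of $B_2B_1$ contributes to $B^J$. There are three cases:
\[
\begin{array}{lll}
J\subsetneq J_1:\quad & B^J=B_1^J\,B_2,\quad & \delta_B(J):=\delta_{B_1}(J)+1;\\[2pt]
J=J_1: & B^J=B_1B_2, & \delta_B(J):=1;\\[2pt]
J\supsetneq J_1: & B^J=B_1\,B_2^{J\setminus J_1},\quad & \delta_B(J):=\delta_{B_2}(J\setminus J_1)+1.
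\end{array}
\]
The sets coming from $-B_2B_1$ are treated symmetrically. Properties (i) and (ii) follow, because $\|B\|^2=2\|B_1\|^2\|B_2\|^2$. The sum in (iii) is $\Omega_{B_1}+\Omega_{B_2}+\ell-1$. This equals $\Omega_B$, since every depth increases by one in passing from $B_1$ or $B_2$ to $B$. The claim is proved.

Set $\delta(u):=\delta_B(J)$ if $u$ is a nonempty proper prefix of a word of $B$ and has letter set $J$. Set $\delta(u):=0$ otherwise. By (iii), hypothesis (a) holds with $\Omega=\Omega_B$.

To check (b), let $\xi\in E_p$ have $\delta=h$ on its words. Then $\xi\ctr B=\sum_J\langle\xi,Q_J\rangle R_J$, where $J$ runs over the initial sets with $|J|=p$ and $\delta_B(J)=h$. The $R_J$ are mutually orthogonal, and so are the $Q_J$. By (ii) and Bessel's inequality,
\[
\|\xi\ctr B\|^2=\sum_J\frac{\langle\xi,Q_J\rangle^2}{\|Q_J\|^2}\,\|B^J\|^2\le2^{-h}\|\xi\|^2\|B\|^2.
\]
Since $\|B\|=2^{(\ell-1)/2}$, we have $2^{\Omega_B}\|B\|=2^{\ell d_B-(\ell-1)/2}$. Prop.~\ref{key}, with all $a_p=\alpha$, yields $T\ge2^{d_B}/(2\sqrt2\,\ell^4)\ge2^{d_B}/(3\ell^4)$.
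\end{proof}

\begin{remark}
For the bracket of Example~\ref{comb} we obtain $\log_2\tau(B)=\ell/2+O(\log\ell)$. We have not determined the polynomial factor. It matters for balanced brackets, where $d_B=\log_2\ell$. For these, the estimate $\|S^\ell(\alpha)\|\le T^\ell/\ell!$ gives a better lower bound than Theorem~\ref{main}, and we obtain only $\ell/e\le\tau(B)\le\ell^2$.
\end{remark}

\section{Comparing different directions for a fixed number of inputs}\label{seccomp}

When $\ell>m$, every bracket of degree $\ell$ has repeated letters. We first determine the cost of the slowest direction in $\Lie_\ell$, and then return to single brackets. Set
\[
\tau_{m,\ell}:=\sup\{\tau(P):P\in\Lie_\ell,\ \|P\|=1\}.
\]
This is the best constant in the ball-box inequality $\tau(P)\le\tau_{m,\ell}\|P\|^{1/\ell}$ on the top layer of $\G$.

\begin{theorem}\label{worst}
There is an absolute constant $C$ such that, for all $m,\ell\ge2$,
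\[
\frac{m^{\ell/2-1}}{64\,\ell^3}\le\tau_{m,\ell}\le m^{\ell/2+C\sqrt\ell}.
\]
Moreover, let $P_1,\dots,P_D$ be any orthonormal basis of $\Lie_\ell$. Then the lower bound holds for $\tau(D^{-1/2}\sum_i\sigma_iP_i)$, for all but at most $2^{5D/8}$ of the $2^D$ vectors $\sigma\in\{\pm1\}^D$.
\end{theorem}

For the upper bound we perturb a control that returns to its starting point, as in Coron's return method \cite{Cor}. The next lemma removes the nonlinear effects of the perturbation. Like the composition methods of \cite{Suz,JK,CW}, it multiplies rescaled copies of one formula. Since the desired element is central, the order can be doubled at each round.

\begin{lemma}\label{correct}
Let $\beta$ be a control of duration $L$ with $S(\beta)=1$. Let $0\le s_1\le\dots\le s_N\le L$ and $g_\nu:=S(\beta|_{[0,s_\nu]})$. Suppose that $P\in\Lie_\ell$ and $M>0$ satisfy, in $\Alg$,
\[
P=\sum_{\nu=1}^Nc_\nu\Ad_{g_\nu}X_{i_\nu},\qquad\sum_{\nu=1}^N|c_\nu|\le M.
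\]
Then $\tau(P)\le(L+1)\,(6\ell)^{\log_2\ell}\,M^{1/\ell}$.
\end{lemma}

\begin{proof}
{\it Step 1.} We choose the scaling factors by a classical argument from $L^1$ approximation. Among real polynomials of degree at most $\ell-1$ with $Q(0)=1$, let $Q$ minimize $\mu:=\int_{-1}^1|Q|$. Differentiating with respect to the coefficients, we get $\int_{-1}^1x^q\sgn Q(x)\,dx=0$ for $1\le q\le\ell-1$. Consequently $\int_{-1}^1\sgn Q=\mu$.

Take $-1=x_0<\dots<x_r=1$, with $r\le\ell$, such that $Q$ has a constant sign $\epsilon_j$ on $]x_{j-1},x_j[$. Then
\begin{equation}\label{quad}
\sum_{j=1}^r\epsilon_j(x_j^q-x_{j-1}^q)=\begin{cases}\mu&\text{if }q=1,\\0&\text{if }2\le q\le\ell.\end{cases}
\end{equation}
Markov's inequality $\max|Q'|\le(\ell-1)^2\max|Q|$ on $[-1,1]$, together with $\max|Q|\ge1$, gives $\mu\ge1/(2(\ell-1)^2)\ge3^{-\ell}$.

\medskip
\noindent{\it Step 2.} Consider the curves $G(\lambda)=1+\sum_{q=1}^\ell\lambda^qG_q$ with $G_q\in E_q\oplus\dots\oplus E_\ell$. They form a group under pointwise multiplication. Say that $G$ is {\it realizable in time $T$} if, for every $\lambda\in[-1,1]$, $G(\lambda)$ is the signature of a control of duration at most $T$.

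Insert in $\beta$, at each time $s_\nu$, an arc with signature $\exp(\lambda c_\nu X_{i_\nu}/M)$. This realizes in time $L+1$ the curve
\[
\prod_{\nu=1}^N\exp\Big(\frac{\lambda c_\nu}{M}\Ad_{g_\nu}X_{i_\nu}\Big)=1+\frac\lambda MP+O(\lambda^2).
\]
Suppose now that $G(\lambda)=1+\lambda\kappa P+R(\lambda)$ is realizable in time $T$, where $R(\lambda)=O(\lambda^p)$ and $p\ge2$. Then
\[
\widetilde G(\lambda):=\prod_{j=1}^r\big(G(x_j\lambda)\,G(x_{j-1}\lambda)^{-1}\big)^{\epsilon_j}
\]
is realizable in time $2\ell T$. In $\Alg$, the product of $P$ with any element without constant term vanishes. Hence, by \eqref{quad},
\begin{align*}
\widetilde G(\lambda)&=1+\lambda\mu\kappa P+\sum_j\epsilon_j\big(R(x_j\lambda)-R(x_{j-1}\lambda)\big)+O(\lambda^{2p})\\
&=1+\lambda\mu\kappa P+O(\lambda^{2p}).
\end{align*}
After $k:=\lfloor\log_2\ell\rfloor$ rounds the remainder has order $2^{k+1}>\ell$, so it is zero. Taking $\lambda=1$, we find $\tau(\mu^kP/M)\le(2\ell)^k(L+1)$. The conclusion follows by homogeneity, since $\mu^{-1/\ell}\le3$.
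\end{proof}

For the lower bound we use Warren's theorem \cite[Thm.~3]{War}: {\it if $D\ge N\ge1$, then $D$ real polynomials of degree at most $\ell$ in $N$ variables attain at most $(4e\ell D/N)^N$ sign vectors in $\{\pm1\}^D$.} We apply it to a description of a control by its signatures on subintervals. Descriptions of this kind are familiar from rough path theory (see e.g.\ \cite{FPL}). Here each level is kept down to its own time scale.

\begin{proof}[Proof of Theorem \ref{worst}]
{\it Step 1: the upper bound.} Let $P\in\Lie_\ell$ with $\|P\|=1$, and set
\[
b:=\lceil\sqrt\ell\,\rceil,\qquad H:=\lceil(\ell-1)/b\rceil,\qquad\rho:=2m^b,\qquad\lambda_p:=\rho^{-\lceil p/b\rceil}.
\]
Consider the rooted tree whose vertices at level $j\le H$ are the sequences $(v_1,\dots,v_j)$ of possibly empty words of length at most $b$. There are at most $\rho$ such words, so level $j$ has at most $\rho^j$ vertices. To the edge entering $(v_1,\dots,v_j)$ attach the control that follows the letters of $v_j$ in order, each for a time $\rho^{-j}$.

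Let $\beta$ explore the tree depth first, going back along each edge with the reversed control. Then $S(\beta)=1$, and the duration of $\beta$ is at most $2bH\le4\ell$. When $\beta$ visits a vertex, its partial signature is the product of the signatures along the branch leading to that vertex.

Since terms of degree greater than $\ell$ vanish in $\Alg$,
\[
\ad_{X_{i_1}}\cdots\ad_{X_{i_{\ell-1}}}X_{i_\ell}
=\frac{\Ad_{\exp(\lambda_1X_{i_1})}-1}{\lambda_1}\cdots\frac{\Ad_{\exp(\lambda_{\ell-1}X_{i_{\ell-1}})}-1}{\lambda_{\ell-1}}\,X_{i_\ell}.
\]
The right-hand side is a sum of $2^{\ell-1}$ terms $\pm(\lambda_1\cdots\lambda_{\ell-1})^{-1}\Ad_gX_{i_\ell}$. In each of them, $g$ is the product of a subsequence of the factors $\exp(\lambda_pX_{i_p})$. Grouping these factors according to $\lceil p/b\rceil$, we see that $g$ is the partial signature of $\beta$ at a vertex of level $H$.

Now use \eqref{dsw} and the bounds
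\[
\sum_w|P_w|\le m^{\ell/2},\quad 2^{\ell-1}\le m^\ell,\quad\rho\le m^{b+1},\quad\sum_{p=1}^{\ell-1}\lceil p/b\rceil\le\frac{\ell^2}{2b}+\ell.
\]
They show that Lemma~\ref{correct} applies with $\log_mM=\frac{3\ell}2+(b+1)\big(\frac{\ell^2}{2b}+\ell\big)$. Thus
\[
\tau(P)\le5\ell\,(6\ell)^{\log_2\ell}\;m^{\frac\ell2+\frac{\ell}{2b}+b+\frac52}\le m^{\ell/2+C\sqrt\ell}
\]
for an absolute constant $C$.

\medskip
\noindent{\it Step 2: a polynomial model with few parameters.} Let $a:[0,1[\,\to E_1$ be measurable with $\|a\|\le1$. Set
\[
h_q:=32\,\ell^3m^{q-\ell},\qquad1\le q\le\ell-1.
\]
Dyadic subintervals of $[0,1[$ are taken half-open. Call a pair $(I,q)$ {\it recorded} if $I$ is dyadic, $1\le q\le\ell-1$ and $|I|\ge h_q$. Let $z(a)\in\R^N$ list the coefficients of $S^q(a|_I)$ for all recorded pairs. At most $2/h_q$ dyadic intervals have length at least $h_q$. So, by \eqref{witt},
\begin{equation}\label{count}
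N\le\sum_{q=1}^{\ell-1}\frac{2m^q}{h_q}\le\frac{m^\ell}{16\ell^2}\le\frac{D}{8\ell}.
\end{equation}

Given a tuple $t_1<\dots<t_\ell$ in $[0,1[$, let $q(I)$ be the number of its entries in $I$. Call $I$ {\it light} if $(I,q(I))$ is recorded. Call the tuple {\it good} if each entry lies in a light interval. The maximal light intervals $I_1<\dots<I_r$ of a good tuple are disjoint and contain all its entries. Together with the numbers $q_j:=q(I_j)$, they form its {\it pattern}.

Any other tuple with $q_j$ entries in $I_j$ for every $j$ is good and has the same pattern. Indeed, each $I_j$ is still light. A dyadic interval strictly containing one of the $I_j$ either contains or misses each of the others. Its number of entries is therefore unchanged, and it is still not light.

It follows that the integral of $a(t_1)\cdots a(t_\ell)$ over the good tuples equals
\[
\sum_{\text{patterns}}S^{q_1}(a|_{I_1})\cdots S^{q_r}(a|_{I_r})=\Phi(z(a)),
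\]
where $\Phi:\R^N\to E_\ell$ is a polynomial map of degree at most $\ell$, independent of $a$.

\medskip
\noindent{\it Step 3: the error of the model.} For $s\in[0,1[$ and $1\le q\le\ell-1$, let $I^q(s)$ be the shortest dyadic interval of length at least $h_q$ containing $s$. If $h_q>1$, let $I^q(s):=[0,1[$. In both cases $|I^q(s)|\le2h_q$.

A tuple that is not good has an entry $s_0$ lying in no light interval. Then $I^q(s_0)$ contains at least $q+1$ entries. This is clear if $h_q>1$. If $h_q\le1$ and there were only $q'\le q$ entries, the interval would be light, because $h_{q'}\le h_q$. We can therefore enumerate the entries one by one as $s_0,s_1,\dots,s_{\ell-1}$, with $s_q\in I^q(s_0)$ for every $q\ge1$.

The set of all points of $[0,1[^\ell$ satisfying these last conditions has measure at most $\prod_q2h_q$. Sorting the coordinates does not increase the measure of a set. Hence
\begin{equation}\label{model}
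\|S^\ell(a)-\Phi(z(a))\|\le\prod_{q=1}^{\ell-1}2h_q=(64\ell^3)^{\ell-1}m^{-\ell(\ell-1)/2}.
\end{equation}

\medskip
\noindent{\it Step 4: the lower bound.} Consider the $D$ polynomials $z\mapsto\langle\Phi(z),P_i\rangle$. If $N=0$, they vanish and attain no sign vector in $\{\pm1\}^D$. Otherwise, note that $(4e\ell D/N)^N$ increases with $N$ on $]0,D]$. By Warren's theorem and \eqref{count}, the number of sign vectors attained is at most
\[
(32e\ell^2)^{D/(8\ell)}\le(32^\ell)^{D/(8\ell)}=2^{5D/8}<2^D.
\]
Let $\sigma$ be a sign vector that is not attained, and let $P:=D^{-1/2}\sum_i\sigma_iP_i$. Suppose that $\alpha$ has duration $T$ and $S^\ell(\alpha)=P$. Its dilation $a$ of duration $1$ satisfies $S^\ell(a)=T^{-\ell}P$. For some $i$ we have $\sigma_i\langle\Phi(z(a)),P_i\rangle\le0$, so the left-hand side of \eqref{model} is at least $T^{-\ell}D^{-1/2}\ge T^{-\ell}m^{-\ell/2}$. This gives $T\ge m^{\ell/2-1}/(64\ell^3)$.
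\end{proof}

The counting argument does not exhibit a slow direction. The next result gives explicit ones, which are single brackets and so can be selected by a feedback generator. It also shows that the lower bound in Theorem~\ref{main} can fail when letters are repeated.

\begin{theorem}\label{repeated}
The following statements hold.
\begin{itemize}
\item[(i)] For every $\ell\ge2$, $\ \tau(\ad_{X_1}^{\ell-1}X_2)\le4\ell\,(6\ell)^{\log_2\ell}$.
\item[(ii)] Let $r,k\ge1$ and $m=2r+3$. Name the letters $Y_1,\dots,Y_{2r},Z_1,Z_2,Z_3$, and set $\nu:=\lfloor\log_2\binom{2r}{r}\rfloor$. The bracket
\[
B_{r,k}:=(\ad_{Y_1}\cdots\ad_{Y_{2r}}\ad_{Z_1}\ad_{Z_2})^kZ_3,
\]
of degree $\ell=(2r+2)k+1$, satisfies $\tau(B_{r,k})\ge2^{\nu(k-1)/2}/(2\ell^4)$.
\item[(iii)] For $m=2$ and every $k\ge1$, there is an iterated bracket of degree $\ell=24k+6$ whose time constant is at least $2^{(k-1)/2}/(2\ell^4)$.
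\end{itemize}
\end{theorem}

For fixed $r$, the bound in (ii) is $2^{\nu\ell/(4r+4)}$ up to a polynomial factor, and $\nu/(4r+4)\to1/2$ as $r\to\infty$. So a large fixed number of inputs suffices to come arbitrarily close to the rate of Example~\ref{comb}.

\begin{proof}
(i) In $\Alg$ we have
\[
\ad_{X_1}^{\ell-1}X_2=(\Ad_{\exp X_1}-1)^{\ell-1}X_2=\sum_{j=0}^{\ell-1}(-1)^{\ell-1-j}\binom{\ell-1}{j}\Ad_{\exp(jX_1)}X_2.
\]
Apply Lemma~\ref{correct}, with $M=2^{\ell-1}$, to the control which equals $e_1$ and then $-e_1$, each for a time $\ell-1$.

\smallskip
(ii) Let $\pi$ be the orthogonal projection of $E_\ell$ onto the span of the words
\begin{equation}\label{shape}
(u_1Z_1)\cdots(u_kZ_1)\;Z_3\;(Z_2v_k)\cdots(Z_2v_1),
\end{equation}
where the $u_j,v_j$ are words of length $r$ in $Y_1,\dots,Y_{2r}$. This restricts the letter in each position separately, so $\pi=\pi_1\otimes\dots\otimes\pi_\ell$ for some coordinate projections $\pi_p$ of $E_1$. Thus, if $S^\ell(\alpha)=B_{r,k}$, then $P:=\pi B_{r,k}$ has the form \eqref{repr}, with $a_p=\pi_p\alpha$.

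In the expansion of $B_{r,k}$, each operator $\ad$ places its letter either on the left or on the right. A term has the shape \eqref{shape} exactly when every $Z_1$ goes left, every $Z_2$ goes right, and $r$ of the letters $Y_i$ go left in each of the $k$ periods. Let $J_j$ be the set of the letters $Y_i$ that go left in the $j$-th period. Then $u_j$ lists $J_j$ in increasing order, and $v_j$ lists its complement in decreasing order. So $P$ has one word, with coefficient $\pm1$, for each choice of $(J_1,\dots,J_k)$.

Cut the words of $P$ after $p$ letters, and put $j:=\lfloor\min\{p,\ell-p\}/(r+1)\rfloor\le k$. The prefix determines $J_1,\dots,J_j$, and so does the suffix. The matrix $(P_{uv})$ is therefore block diagonal, with $\binom{2r}{r}^j$ blocks of equal Frobenius norm. Its squared operator norm is at most $2^{-\nu j}\|P\|^2$. Hence hypothesis (b) of Prop.~\ref{key} holds with $\delta:=\nu j\le\ell-1$ on all words of length $p$. Hypothesis (a) holds with
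\[
\Omega=2\nu\sum_{p=1}^{k(r+1)}\Big\lfloor\frac{p}{r+1}\Big\rfloor=\nu\big((r+1)k(k-1)+2k\big)\ge\frac{\nu(k-1)\ell}{2}.
\]
Since $\|P\|\ge1$, the assertion follows.

\smallskip
(iii) For $1\le i\le5$, set
\[
C_i:=\ad_{X_1}^{i-1}(-\ad_{X_2})^{6-i}X_1,\qquad w_i:=X_1^iX_2^{6-i}.
\]
The word $w_i$ has coefficient $1$ in the bracket $C_i$. It has coefficient $0$ in the other four, whose degree in $X_1$ is different. Substitute $C_1,\dots,C_5$ for $Y_1,Y_2,Z_1,Z_2,Z_3$ in $B_{1,k}$. The result is a bracket of degree $\ell=24k+6$.

Project it onto the words obtained from \eqref{shape}, with $r=1$, by substituting $w_1,\dots,w_5$ for the same five letters. As $w_1$ and $w_2$ differ in only one position, this projection again acts on each position separately. The projected tensor is the tensor $P$ of (ii), with each letter replaced by the corresponding word $w_i$. The argument of (ii) now applies with $\delta:=\lfloor\min\{p,\ell-p\}/12\rfloor$ on the words of length $p$. It gives $\Omega=12k(k-1)+7k\ge(k-1)\ell/2$, and the bound follows.
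\end{proof}

\begin{remark}
All our lower bounds use only that $\|\alpha\|\le1$, while the upper bounds are achieved by piecewise constant $A$-valued controls. Theorems~\ref{main}, \ref{worst} and \ref{repeated} therefore hold for every control set lying between $A$ and the Euclidean unit ball. In particular, they hold for the sub-Riemannian distance of $\G$.
\end{remark}

\begin{remark}
Let us return to cost regulation. In exponential coordinates, the system $\dot g=g\alpha$ on $\G$ is a polynomial system of the form \eqref{sys}. Take the origin as target and $l\equiv1$. By \cite[Thm.~3.1]{FMR1}, a feedback generator of any degree that sample stabilizes this system with regulated cost provides a function ${\bf W}$ such that each point $x$ can be steered to the target at cost at most ${\bf W}(x)$. A control steering $\exp P$ to the identity, with $P\in\Lie_\ell$, has signature $1-P$. Hence ${\bf W}(P)\ge\tau(P)$, and the lower bounds above apply to every such cost bound.
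\end{remark}

\end{document}
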